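\documentclass[12pt]{article}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\noi}{\noindent}
\newcommand{\hd}[1]{\vspace{0.2cm}\noi{\bf #1}}
\newcommand{\lo}{\underline{m}}
\newcommand{\hi}{\overline{m}}
\newcommand{\eps}{\varepsilon}
\def \qed {\hfill \vrule height6pt width6pt depth0pt}

\title{Uniqueness and nonexistence of equilibrium in $k$th price auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract} \noi We study the Bayes-Nash equilibria, asymmetric and mixed ones included, of a $k$th price auction with $n\geq k\geq 3$ risk neutral bidders and uniform tie breaking. Values are iid with a continuous density and full support on an interval $[0,\omega].$ With a binding reserve price, a third price auction has at most one equilibrium, and for $k\geq 4$ there is no equilibrium at all. Without a reserve price, we assume a regular lower tail of values and consider equilibria in which no one bids below value. The symmetric, increasing profile is then the only possible equilibrium, provided that $n\geq 4k+35$ or that the bids at which ties occur do not accumulate at zero. In each of these settings, an open and dense set of positive densities admits no equilibrium. These nonexistence results extend to approximate equilibria when $n>k$ with a reserve price, and when $n\geq 4k+35$ without one.

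\vspace{0.2cm} \noi{\bf Keywords:} $k$th price auction; asymmetric equilibria; mixed strategies; reserve price; approximate equilibrium

\newpage

\begin{quote}
\small{``C'est la dissym\'etrie qui cr\'ee le ph\'enom\`ene''} \\
---Pierre Curie (1894)
\end{quote}

\section{Introduction}

A $k$th price auction sells an object to the highest bidder at the $k$th highest bid. When values are independent and identically distributed (iid), revenue equivalence singles out one candidate for a symmetric, increasing equilibrium. This leaves two questions. If the candidate is increasing, is it the only equilibrium? If it is not, does the auction have an equilibrium of some other kind? This paper answers both questions for $k\geq 3,$ completely when there is a binding reserve price and under some restrictions when there is none.

The candidate itself is well understood. Kagel and Levin (1993) found it for uniform values, and Monderer and Tennenholtz (2000) characterized it by an integral equation. Nawar and Sen (2018) expressed it through Catalan numbers for linear densities and proved that it is increasing for the triangle distribution. Mihelich and Shu (2020) gave a formula for all smooth distributions. The uniqueness statements of these papers concern profiles in which all bidders use the same pure strategy.\footnote{Other profiles have been studied under complete information, where the results depend on the strategies allowed. See Tauman (2002), Mathews and Schwartz (2017) and Goel and Zeidel (2025).} Much more is known for the usual formats. Blume and Heidhues (2004) describe all equilibria of a second price auction with three or more bidders and show that a binding reserve price leaves exactly one. Maskin and Riley (2003) prove uniqueness for first price auctions, and Chawla and Hartline (2013) exclude asymmetric equilibria in a class of auctions whose payments are based on the bidder's own bid. Jackson and Swinkels (2005) prove existence in mixed strategies for the standard pricing rules, with or without reserve prices.

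We show that for $k\geq 3$ asymmetry and randomization add nothing: every equilibrium is the symmetric, increasing one (Theorem 1, Section 3.4). With a binding reserve price this holds with no restriction on strategies. Without one, we need a regular lower tail of values and we exclude bids below value, which are weakly dominated. If in addition $n<4k+35,$ we also exclude profiles with infinitely many tied bids accumulating at zero.

It follows that in these settings an equilibrium usually fails to exist. {\it With any binding reserve price and any $k\geq 4,$ the auction has no Bayes-Nash equilibrium}, even when values are uniform (Theorem 2). For every $k\geq 3,$ an open and dense set of positive densities has no equilibrium in the settings just described; the density proportional to $1+x^{4n}$ on $[0,1]$ is an example (Theorem 3). With a binding reserve price and $n>k,$ or without one and $n\geq 4k+35,$ these two results also exclude $\eps$-equilibria for small $\eps.$

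Two features set these auctions apart. The first order conditions are homogeneous in the bid densities, so they do not form the usual system of differential equations. Also, a tie can be strictly better than both a slightly higher and a slightly lower bid, because a tied bidder is most likely to win when few others tie, which is when the price is low. We work instead with inequalities between a bidder's value and the prices it expects when it just beats a given rival. We first show that symmetry at low bids spreads to all bids. A reserve price supplies this initial symmetry. Without one, we obtain it from a maximum principle for ratios of bid distributions or, for large $n,$ from a counting argument.\footnote{Comparing ratios of bid distributions is familiar from the study of asymmetric first price auctions. The penalization in Lemma 4 is a standard device for maximum principles; see Crandall, Ishii and Lions (1992).}

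Section 2 describes the model and the symmetric candidate. Section 3 contains the analysis and the theorems. The more technical proofs are in the Appendix.

\section{The basic framework}

There are $n$ risk neutral bidders, and $n\geq k\geq 3$ throughout. Their private values are iid on $[0,\omega],$ where $0<\omega<\infty.$ The distribution function $F$ is strictly increasing and has a continuous density $f$ on $[0,\omega].$ The reserve price is $r\in[0,\omega),$ and it is {\it binding} if $r>0.$ Each bidder either abstains or places a bid in $[r,\infty).$ If anyone bids, the object goes to a highest bidder, chosen uniformly at random. The winner pays the $k$th highest bid, with abstentions counted as $r.$

A strategy assigns, measurably, a probability distribution over actions to each value. A profile is an {\it $\eps$-equilibrium} if no bidder can raise its ex ante expected payoff by more than $\eps,$ and an {\it equilibrium} if this holds for $\eps=0.$ We identify strategies that agree for almost all values. A profile is {\it without underbidding} if every bidder almost surely bids at least its value. A {\it tie bid} is a bid that two or more bidders place with positive probability. When $r=0$ we use the lower tail condition
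\be\label{tail}0<\liminf_{x\downarrow 0}\frac{xf(x)}{F(x)}\leq\limsup_{x\downarrow 0}\frac{xf(x)}{F(x)}<\infty.\ee
It holds whenever $f(0)>0,$ and also for the triangle distribution.

Let $Q(u):=\max\{F^{-1}(u),r\},$ and let $Z$ be the $(k-2)$th highest of $n-2$ independent uniform variables on $[0,1].$ In terms of quantiles, the equation of Monderer and Tennenholtz (2000), adapted to a reserve price, is
\be\label{star}E[B(uZ)]=Q(u)\mbox{ for all }u\in(0,1).\ee
A {\it monotone solution} is a nondecreasing, left continuous $B:(0,1)\rightarrow[r,\infty)$ that satisfies (\ref{star}). It equals $r$ on $(0,F(r)],$ and we call it {\it strict} if it is strictly increasing on $(F(r),1).$ The density of $Z$ is proportional to $z^{n-k}(1-z)^{k-3}.$ Multiplying (\ref{star}) by $u^{n-2}$ and differentiating $k-2$ times gives, almost everywhere, the formula of Mihelich and Shu (2020):
\be\label{ms}B(u)=\frac{(n-k)!}{(n-2)!}\,u^{k-n}\frac{\mbox{d}^{k-2}}{\mbox{d}u^{k-2}}\left[u^{n-2}Q(u)\right].\ee
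So there is at most one monotone solution. Denote by $\beta_k$ the strategy that abstains at values $x<r$ and bids $B(F(x))$ at values $x>r.$

\hd{Proposition 1} {\it Suppose $(\ref{star})$ has a monotone solution.}
\begin{enumerate}[(i)]
\item {\it If it is strict, the profile in which everyone uses $\beta_k$ is an equilibrium, and $\beta_k$ is the unique best reply to it.}
\item {\it There is an $\eps$-equilibrium for every $\eps>0.$ For $r=0,$ it can be taken without underbidding, and the profile in} (i) {\it is without underbidding.}
\item {\it On $(r,\omega),$ the density is positive and $x+F(x)/[(n-2)f(x)]$ is nondecreasing. For $k=3,$ this function is $\beta_3.$}
\end{enumerate}

\noi{\bf Proof} See the Appendix. \qed

\section{All equilibria of a $k$th price auction}

\subsection{Equilibrium paths}

It is convenient to replace each bid by its {\it rank} in $[0,1],$ which is its quantile in the average of the $n$ bid distributions. A tie bid occupies an interval of ranks, and a bidder who places it draws a rank uniformly from that interval. We now describe the resulting object in a form that also covers limits of $\eps$-equilibria.

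A {\it path} consists of the following.
\begin{itemize}
\item Continuous distribution functions $G_1,\ldots,G_n$ on $[0,1]$ with $\sum_iG_i(t)=nt.$ We write $T_1,\ldots,T_n$ for independent ranks with these distributions.
\item A nondecreasing, left continuous $B:(0,1]\rightarrow[r,\infty],$ the bid at each rank.
\item A closed set of {\it free} ranks that contains $0$ and $1.$ The components $(c,d)$ of its complement are called {\it ties}. On a tie, $B$ is constant, every $G_i$ is affine, and at least two of the $G_i$ are strictly increasing. These bidders are the {\it members} of the tie.
\end{itemize}
Let $q_i(t):=\prod_{j\neq i}G_j(t).$ Let $p_i(t)$ be the expectation of the $(k-1)$th highest of the $B(T_j),$ $j\neq i,$ times the indicator that all these $T_j$ are at most $t.$ The payoff of value $x$ at rank $t$ is $\pi_i(x,t):=xq_i(t)-p_i(t).$ A {\it position} $P$ is a free rank or a tie. At a tie, $q_i(P),$ $p_i(P)$ and $\pi_i(x,P)$ denote averages over the tie. {\it Type} $u\in(0,1)$ of bidder $i$ has value $Q(u),$ rank $t_i(u):=\min\{t:G_i(t)=u\}$ and the position $P_i(u)$ that contains this rank. We write $v_i(t):=Q(G_i(t))$ and $y_i(t):=\log G_i(t).$

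An {\it equilibrium path} is a path with three further properties.
\begin{enumerate}[(E1)]
\item For every $i$ and almost every $u,$ we have $\pi_i(Q(u),P_i(u))\geq\pi_i(Q(u),t)$ for every free $t$ such that $t\leq\inf P_i(u)$ or $B(t)<\infty.$ Taking $t=0$ shows that this payoff is nonnegative.
\item $B(t)<\infty$ whenever $G_j(t)<1$ for at least $n-1$ bidders.
\item $G_i(t)>0$ for all $i$ and $t>0.$ If $r>0,$ every $t\in(0,F(r)]$ is free, with $G_i(t)=t$ and $B(t)=r.$ If $r=0,$ then $B(t)\geq v_i(t)$ for all $i$ and $t>0.$
\end{enumerate}

\noi{\bf Proposition 2} {\it Let $\sigma^\nu$ be $\eps_\nu$-equilibria with $\eps_\nu\rightarrow 0,$ without underbidding if $r=0.$ Suppose that $n>k,$ or that all $\sigma^\nu$ equal one equilibrium $\sigma.$ Then there are an equilibrium path and a subsequence along which, for each $i,$ the probability of abstention tends to $F(r)$ and the bid (with abstention counted as $r$) converges in distribution to $B(T_i).$ In the second case, $B$ maps the ties one to one onto the tie bids of $\sigma.$}

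\hd{Proof} See the Appendix. \qed

\vspace{0.2cm} Until Section 3.4 we fix an equilibrium path. For $i\neq j$ and $t>0,$ let $m_{ij}(t)$ be the expected $(k-2)$th highest of the $B(T_\ell),$ $\ell\neq i,j,$ given that all these $T_\ell$ are at most $t.$ This is the price that $i$ expects when its highest rival is $j,$ at rank $t.$ Conditioning on the highest rival gives
\be\label{marg}\mbox{d}\pi_i(x,t)=q_i(t)\sum_{j\neq i}[x-m_{ij}(t)]\,\mbox{d}y_j(t).\ee
The function $m_{ij}$ is nondecreasing and left continuous. It is constant on any interval on which the $G_\ell,$ $\ell\neq i,j,$ are constant. For $t<t'$ with $B(t')<\infty,$ comparing the two conditioning events gives
\be\label{lip}0\leq m_{ij}(t')-m_{ij}(t)\leq B(t')\sum_{\ell\neq i,j}[y_\ell(t')-y_\ell(t)].\ee
Let $\Phi(h)$ be the probability of at least $k-2$ successes in $n-2$ independent trials with failure probabilities $h_\ell.$ It is symmetric, and it is nonincreasing and $1$-Lipschitz in each argument. When $B(t)<\infty,$
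\be\label{rep}m_{ij}(t)=B(0+)+\int_{(0,t)}\Phi\left(\left(G_\ell(\tau)/G_\ell(t)\right)_{\ell\neq i,j}\right)\mbox{d}B(\tau).\ee

Put $\lo_i:=\min_{j\neq i}m_{ij}$ and $\hi_i:=\max_{j\neq i}m_{ij}.$ A rank $t$ is {\it balanced} if it is free and $\lo_i(t)\leq v_i(t)\leq\hi_i(t)$ for all $i.$ Bidder $i$ is {\it alone} on a nondegenerate interval if all $G_j$ with $j\neq i$ are constant there. Such an interval meets no tie, and $q_i,$ $p_i,$ $\lo_i$ and $\hi_i$ are constant on it.

\hd{Lemma 1} {\it Let $t\in(0,1)$ be free.}
\begin{enumerate}[(i)]
\item {\it If $G_j(t)<1$ for all $j\neq i,$ then $v_i(t)\leq\hi_i(t),$ unless $i$ is alone on some $[t',c]$ where $t'<t\leq c$ and a tie begins at $c.$}
\item {\it If $G_i(t)<1,$ then $v_i(t)\geq\lo_i(t),$ unless $i$ is alone on some $[d,t']$ where $d\leq t<t'$ and a tie ends at $d.$}
\end{enumerate}
{\it Next let $(c,d)$ be a tie and $c^*:=c+(d-c)/3.$}
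\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item {\it We have $c>0,$ and $v_i(c)\geq\lo_i(c^*)$ for every $i$ with $G_i(c)<1.$}
\item {\it If $B(d)<\infty,$ then $v_i(d)\leq\hi_i(d)$ for all $i,$ and $v_i(c)\leq\hi_i(c)$ for all but at most one $i.$ Moreover, every member $i$ satisfies}
\be\label{pool}v_i(d)-v_i(c)\leq(n-2)[v_i(c)-\lo_i(c)].\ee
\end{enumerate}

\noi{\bf Proof} See the Appendix. \qed

\subsection{Symmetry spreads from low bids to all bids}

\noi{\bf Lemma 2} {\it Suppose $G_i(t)=t$ for all $i$ on some interval $[0,t_0]$ with $t_0>0.$ Then this holds on $[0,1],$ there are no ties, and $B$ is a monotone solution of $(\ref{star}).$}

\hd{Proof} Take $t_0$ maximal. Then $t_0\geq F(r),$ and $t_0$ is free because the $G_i$ are affine on ties. There is no tie $(c,d)$ with $d\leq t_0.$ Indeed, all $m_{ij}(c)$ would be equal, so by (E2) and Lemma 1(iv) some member would have $v_i(d)\leq v_i(c).$ This is impossible since $c\geq F(r).$ If $t_0=1,$ Lemma 1 now gives $Q(t)=m_{ij}(t)=E[B(tZ)]$ on $(0,1),$ and we are done.

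Suppose $t_0<1.$ Let $\hat t$ be the largest rank at which at least $n-1$ of the $G_j$ are at most $(1+t_0)/2.$ By (E2), $M:=B(\hat t+)$ is finite. Take $\eta>0$ so small that $G_j(t_0+\eta)\leq(1+t_0)/2$ for all $j,$ and let $I:=[t_0,t_0+\eta].$ Let $D(t)$ be the largest difference between two of the $G_i(t),$ and $W(t)$ the largest difference between two of the $m_{ij}(t).$ Put
$$\Delta:=\max_ID,\qquad\delta:=B(t_0+\eta)-B(t_0+).$$
Below, $C$ denotes constants that do not depend on $\eta.$ We show that $\Delta\leq C\delta\Delta.$ Since $\delta\rightarrow 0$ as $\eta\rightarrow 0,$ this gives $\Delta=0$ for small $\eta,$ contrary to the maximality of $t_0.$ We use repeatedly that $|u-u'|\leq(\max f)|Q(u)-Q(u')|$ for $u,u'\geq t_0.$

\vspace{0.1cm}{\it Step 1: balanced ranks.} For $t\in I,$ split the integral in (\ref{rep}) at $t_0.$ The part over $(0,t_0]$ is a symmetric, nondecreasing, Lipschitz function $\Gamma$ of $(G_\ell(t))_{\ell\neq i,j},$ and $\Gamma$ is the same for all pairs. The part over $(t_0,t)$ differs between pairs by at most $C\delta\Delta.$

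Let $t$ be balanced, and label the bidders so that $G_1(t)$ is largest and $G_2(t)$ is smallest. For any $\ell\neq 1$ and $j\neq 2,$ the value of $\Gamma$ for the pair $\{1,\ell\}$ is at most its value for $\{1,2\},$ which is at most its value for $\{2,j\}.$ Hence $v_1(t)-v_2(t)\leq\hi_1(t)-\lo_2(t)\leq C\delta\Delta.$ It follows that
\be\label{bal}D(t)\leq C\delta\Delta\mbox{ and }W(t)\leq C\delta\Delta\mbox{ for balanced }t\in I.\ee

{\it Step 2: locating a balanced rank.} Let $\tau\in I$ be unbalanced. By Lemma 1 there is a tie $(c,d),$ necessarily with $c\geq t_0,$ for which one of the following holds:
\begin{enumerate}[(a)]
\item $c<\tau<d$;
\item $v_i(\tau)>\hi_i(\tau)$ for some $i$ who is alone on $[t',c],$ where $t'<\tau\leq c$;
\item $v_\ell(\tau)<\lo_\ell(\tau)$ for some $\ell$ who is alone on $[d,t'],$ where $d\leq\tau<t'.$
\end{enumerate}
Let $s:=\min\{\tau,c\}.$ We claim that there are a balanced $a\in[t_0,s]$ and a bidder $i$ such that all $G_j$ with $j\neq i$ are constant on $[a,c].$

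If $s$ is balanced, then $s=c$ and we take $a=c$ and any $i.$ Otherwise some $i$ has $v_i(s)>\hi_i(s)$ and is alone on a maximal interval $[a',c]$ with $t_0\leq a'<s.$ In case (b) this is given, and in the other cases it follows from Lemma 1 at $c.$ By maximality and Lemma 1(i), $v_i(a')\leq\hi_i(a').$ As $\hi_i$ is constant on $[a',c],$ there is $a\in[a',s)$ with $v_i(a)=\hi_i(a).$ Since $i$ is alone just to the right of $a,$ neither exception in Lemma 1 can apply at $a$ to another bidder. So $a$ is balanced.

\vspace{0.1cm}{\it Step 3: unbalanced ranks.} The claim implies $c\leq\hat t,$ so $B(d)\leq M.$ For a member $j\neq i$ we have $v_j(c)-\lo_j(c)\leq v_j(a)-\lo_j(a)\leq W(a).$ By (\ref{pool}), $G_j(d)-G_j(a)\leq CW(a),$ and this is trivial for nonmembers $j\neq i.$ Lemma 1(iv) and (\ref{lip}) then give
$$v_i(d)\leq\hi_i(d)\leq\hi_i(a)+CW(a)\leq v_i(a)+CW(a).$$
So every $G_j$ rises by at most $CW(a)$ on $[a,d].$ In case (c), (\ref{lip}) also gives $v_\ell(\tau)<\lo_\ell(d)\leq v_\ell(a)+CW(a).$ In all cases, therefore, every $G_j$ rises by at most $CW(a)$ on $[a,\tau].$ By (\ref{bal}), $D(\tau)\leq D(a)+CW(a)\leq C\delta\Delta.$ \qed

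\subsection{Low bids without a reserve price}

If $r>0,$ the hypothesis of Lemma 2 is part of (E3). Throughout this subsection we assume instead that $r=0$ and that (\ref{tail}) holds. Then there is a constant $C$ such that
\be\label{pow}(u'/u)^{1/C}\leq Q(u')/Q(u)\leq(u'/u)^C\mbox{ for all small }0<u<u'.\ee
We measure asymmetry by
$$S(t):=\max_iy_i(t)-\min_iy_i(t),\qquad\bar S:=\sup_{0<t\leq 1}S(t).$$

\noi{\bf Lemma 3} {\it There is $\kappa>0$ such that $\kappa B(t)\leq v_i(t)\leq B(t)$ for all $i$ and all small $t.$ Consequently $B(0+)=0$ and $\bar S<\infty.$}

\hd{Proof} See the Appendix. \qed

\vspace{0.2cm} The idea of the next lemma is this. Where $G_1/G_2$ is largest, bidder 1 has the higher value. Given that both bid below that rank, bidder 1 also has the stochastically higher bid, so it faces lower prices than bidder 2. The same bid cannot then be optimal for both.

\hd{Lemma 4} {\it If all small ranks are free, then $S(t)=0$ for all small $t.$}

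\hd{Proof} In this proof we index ranks by $s=\sum_jy_j(t)\in(-\infty,0],$ which is continuous and strictly increasing in $t.$ Thus $\sum_jy_j(s)=s.$ If $i$ is alone on $[t,c],$ then $q_i(c)=q_i(t),$ so $c$ is small when $t$ is small. By Lemma 1, all small ranks are therefore balanced. Fix $\bar s$ such that all ranks $s\leq\bar s$ are balanced and lie in the range of Lemma 3 and (\ref{pow}).

Let $0<\eta<1/(2n)$ and $s_0:=\bar s-\bar S/\eta-2n\bar S-1.$ We show that $S=0$ on $(-\infty,s_0]$ if $\eta$ is small. Constants $C$ depend only on $F$ and the path.

\vspace{0.1cm}{\it Step 1: a penalized maximum.} Suppose $S(s')=2\gamma>0$ for some $s'\leq s_0.$ Choose $0<\zeta\leq\eta\min\{\gamma,1\}$ with $\zeta(s_0-s')\leq\gamma.$ Since $S$ is bounded, the function
$$S(s)-\zeta(s_0-s)^+-\eta(s-s_0)^+$$
has a maximizer $s^*.$ We have $\Delta:=S(s^*)\geq\gamma$ and $s^*\leq s_0+\bar S/\eta.$ Thus $\zeta\leq\eta\min\{\Delta,1\},$ and for all $s$
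\be\label{pen}S(s)\leq\Delta+\zeta(s^*-s)^++\eta(s-s^*)^+.\ee
Label the bidders so that $y_1(s^*)-y_2(s^*)=\Delta.$ Let $s_1$ be the least $s$ with $y_1(s)=y_1(s^*),$ let $s_2$ be the greatest $s$ with $y_2(s)=y_2(s^*),$ and let $L:=s_2-s_1.$ On $[s_1,s_2]$ we have $y_1-y_2\geq\Delta,$ and by (\ref{pen}) each of $y_1,y_2$ rises by at most $\eta L.$

On $[s_1,s^*]$ every $y_j$ rises by at most $S(s_1)\leq\Delta+\eta(s^*-s_1).$ Summing over $j$ gives $s^*-s_1\leq 2n\Delta.$ In the same way $s_2-s^*\leq 2n\Delta.$ So $L\leq 4n\Delta$ and $s_2<\bar s.$ Put $x_1:=v_1(s^*),$ $x_2:=v_2(s^*)=v_2(s_2)$ and $b:=B(s_2).$ By Lemma 3 and (\ref{pow}),
\be\label{gap}x_1-x_2\geq\Delta b/C.\ee

{\it Step 2: comparing prices.} Let $s\in[s_1,s_2],$ $\tau\leq s$ and $h_j:=\exp[y_j(\tau)-y_j(s)].$ Since $|y_j(s)-s/n|\leq\bar S$ everywhere, $h_j\leq\exp[2\bar S-(s-\tau)/n].$ By (\ref{pen}), $S(\tau)\leq\Delta+\eta\Delta(4n+s-\tau).$ Also
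$$\log(h_1/h_2)\leq S(\tau)-\Delta,\qquad\log(h_i/h_j)\leq S(\tau)+S(s).$$
The inequality $h_i-h_j\leq h_i\log(h_i/h_j)$ now gives $h_1-h_2\leq C\eta\Delta$ and $|h_i-h_j|\leq C\Delta,$ uniformly in $\tau.$ Using (\ref{rep}), (\ref{lip}) and the fact that $s^*$ is balanced, we obtain on $[s_1,s_2]$
\be\label{pr}m_{1j}\leq m_{2j}+C\eta\Delta b\ \ (j\geq 3),\qquad|m_{ij}-x_1|+|m_{ij}-x_2|\leq C\Delta b\ \ (i\neq j).\ee

{\it Step 3: optimality.} By (E1), there are ranks $\tau\uparrow s_1,$ $\tau<s_1,$ each of which maximizes $\pi_1(v_1(\tau),\cdot)$ on $(-\infty,\bar s].$ Likewise there are ranks $\tau\downarrow s_2,$ $\tau>s_2,$ each of which maximizes $\pi_2(v_2(\tau),\cdot).$ By continuity, $s_1$ maximizes $\pi_1(x_1,\cdot)$ and $s_2$ maximizes $\pi_2(x_2,\cdot).$

First let $L>0,$ and put $w_i:=q_i/q_i(s^*).$ By (\ref{marg}),
$$\int_{s_1}^{s_2}w_1\sum_{j\neq 1}(x_1-m_{1j})\,\mbox{d}y_j\leq 0\leq\int_{s_1}^{s_2}w_2\sum_{j\neq 2}(x_2-m_{2j})\,\mbox{d}y_j.$$
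On this interval $1/C\leq w_1,w_2\leq C$ and $|w_1-w_2|\leq C\eta.$ By (\ref{pr}), dropping the terms in $\mbox{d}y_1$ and $\mbox{d}y_2$ and replacing $w_2$ by $w_1$ changes the integrals by at most $C\eta\Delta bL.$ The remaining $y_j$ together rise by at least $(1-2\eta)L.$ Subtracting and using the first inequality of (\ref{pr}), we get
\be\label{small}x_1-x_2\leq C\eta\Delta b.\ee

Now let $L=0.$ Along each of the two sequences of ranks $\tau,$ take a limit point $\lambda$ of the probability vectors $([y_j(\tau)-y_j(s^*)]/(\tau-s^*))_j.$ Compare the ranks $\tau$ and $s^*$ for both bidders, and pass to the limit in (\ref{marg}). With all prices evaluated at $s^*,$ both limit points satisfy
\be\label{foc}\sum_{j\neq 1}\lambda_j(x_1-m_{1j})\leq 0\leq\sum_{j\neq 2}\lambda_j(x_2-m_{2j}).\ee
By (\ref{pen}), the limit from the left has $\lambda_1-\lambda_2\geq-\eta,$ and the limit from the right has $\lambda_1-\lambda_2\leq\eta.$ So some convex combination of them satisfies (\ref{foc}) and $|\lambda_1-\lambda_2|\leq\eta.$ For this combination $\lambda_1\leq(1+\eta)/2,$ and subtraction in (\ref{foc}) gives
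$$(1-\lambda_1)(x_1-x_2)\leq\sum_{j\geq 3}\lambda_j(m_{1j}-m_{2j})+(\lambda_1-\lambda_2)(x_2-m_{12}).$$
By (\ref{pr}) we have (\ref{small}) again. For small $\eta,$ (\ref{small}) contradicts (\ref{gap}). \qed

\vspace{0.2cm} With many bidders, no assumption on ties is needed.

\hd{Lemma 5} {\it If $n\geq 4k+35,$ then $\bar S=0.$}

\hd{Proof} The {\it rise} of a set of bidders over an interval will mean the sum of the increments of their $y_\ell.$

\vspace{0.1cm}{\it Step 1: a comparison.} Let $0<t<t',$ $B(t)<\infty$ and $m_{ij}(t)\geq m_{i'j'}(t').$ Let $g$ be the number of elements of $\{i,j\}\setminus\{i',j'\}.$ We claim that some $n-k+1$ bidders other than $i',j'$ have rise at most $2g\bar S$ over $[t,t'].$

Suppose not. Match the bidders outside $\{i',j'\}$ with those outside $\{i,j\}$ by a bijection $\phi$ that fixes all but $g$ of them. For $0<\tau<t,$ let
$$z_\ell:=y_{\phi(\ell)}(t)-y_{\phi(\ell)}(\tau),\qquad z'_\ell:=y_\ell(t')-y_\ell(\tau).$$
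Then $z'_\ell-z_\ell$ equals $y_\ell(t')-y_\ell(t)$ if $\phi(\ell)=\ell,$ and falls short of it by at most $2\bar S$ otherwise. So any $n-k+1$ coordinates of $z'-z$ have a positive sum. At any nonnegative point, the derivative of $z\mapsto\Phi((e^{-z_\ell})_\ell)$ in the direction $z'-z$ is
$$\sum_{|A|=k-3}\Pr(\mbox{the set of successes is }A)\sum_{\ell\notin A}(z'_\ell-z_\ell).$$
Each inner sum has $n-k+1$ terms and is therefore positive. Hence the order statistic of ranks that defines $m_{i'j'}(t')$ exceeds $\tau$ with at least the probability that the one defining $m_{ij}(t)$ does. The inequality is strict for small $\tau,$ where all $z_\ell>0.$ Since $B(0+)=0<B(\tau),$ it follows that $m_{i'j'}(t')>m_{ij}(t).$ This contradiction proves the claim.

\vspace{0.1cm}{\it Step 2: passing a level.} For $u\in(0,1),$ let $a=a(u)$ be the first rank at which $\max_jG_j=u,$ and $e=e(u)$ the last rank at which $\min_jG_j=u.$ We claim that, after discarding at most $2k-1$ bidders, the rest have rise at most $18\bar S$ over $[a,e].$ Choose $i,i'$ with $G_i(a)=G_{i'}(e)=u.$ Note that each $y_\ell$ is concave on a tie, so its increment over the tie is at most three times its increment over the first third.

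If $a$ is free and $v_i(a)\leq\hi_i(a),$ put $a':=a.$ Otherwise, by Lemma 1(i), there is a tie $(c,d)$ that contains $a,$ or such that $a\leq c$ and only $G_i$ changes on $[a,c].$ Then put $a':=d.$ In both cases $B(a')<\infty$ by (E2), and $Q(u)\leq\hi_i(a').$ In the second case, Lemma 1(iii) and (iv) give a member $j$ with $\lo_j(c^*)\leq\hi_j(c).$ By Step 1 with $g\leq 1,$ some $n-k+1$ bidders have rise at most $6\bar S$ over the tie. Discarding $i$ as well, we see that all but at most $k$ bidders have rise at most $6\bar S$ over $[a,a'].$

If $e$ is free and $v_{i'}(e)\geq\lo_{i'}(e),$ put $e':=e.$ Otherwise, by Lemma 1(ii), there is a tie $(c,d)$ that contains $e,$ or such that $d\leq e$ and only $G_{i'}$ changes on $[d,e].$ Then put $e':=c^*$ for this tie. In both cases $Q(u)\geq\lo_{i'}(e'),$ by Lemma 1(iii). Recall that $a'$ is free. If $e'\leq a',$ then either $e\leq a'$ or only $G_{i'}$ changes on $[a',e].$ If $a'<e',$ Step 1 applies because $\hi_i(a')\geq\lo_{i'}(e').$ It gives $n-k+1$ bidders other than $i'$ with rise at most $4\bar S$ over $[a',e'],$ and so at most $12\bar S$ over $[a',e].$ The claim follows.

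\vspace{0.1cm}{\it Step 3: counting.} Suppose $S(t)>0,$ and let $u_1:=\min_jG_j(t)<u_2<\max_jG_j(t).$ Since $a(u_2)\leq t\leq e(u_1),$ the two intervals of Step 2 cover $[a(u_1),e(u_2)].$ Over this interval every $y_j$ rises by at least $\log(u_2/u_1).$ So $(n-4k+2)\log(u_2/u_1)\leq 36\bar S.$ Taking the supremum over $u_2$ and $t$ gives $37\bar S\leq 36\bar S.$ As $\bar S$ is finite, it is zero. \qed

\subsection{Uniqueness and nonexistence}

We consider three settings. Each specifies which profiles are {\it admitted} as candidates for equilibrium. Deviations are never restricted.
\begin{enumerate}[(A)]
\item $r>0.$ All profiles are admitted.
\item $r=0,$ (\ref{tail}) holds and $n\geq 4k+35.$ All profiles without underbidding are admitted.
\item $r=0$ and (\ref{tail}) holds. A profile is admitted if it is without underbidding and its tie bids do not accumulate at $0.$
\end{enumerate}

\noi{\bf Theorem 1} {\it Let $n\geq k\geq 3.$}
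\begin{enumerate}[(i)]
\item {\it In each of the settings} (A), (B) {\it and} (C), {\it an admitted equilibrium exists if and only if $(\ref{star})$ has a strict monotone solution. In that case it is unique, and every bidder uses $\beta_k.$}
\item {\it In setting} (A) {\it with $n>k,$ and in setting} (B), {\it admitted $\eps$-equilibria exist for every $\eps>0$ if and only if $(\ref{star})$ has a monotone solution. In that case, along any sequence of them with $\eps\rightarrow 0,$ each bidder's bid (with abstention counted as $r$) converges in distribution to the bid under $\beta_k.$}
\end{enumerate}

\noi{\bf Proof} The ``if'' parts are in Proposition 1. For the converses, apply Proposition 2 to the given equilibrium, or to the given sequence of $\eps$-equilibria. The resulting path has $G_i(t)=t$ for all $i$ and all small $t.$ In setting (A) this is (E3), and in setting (B) it is Lemma 5. In setting (C), all small ranks are free because $B(0+)=0,$ so Lemma 4 applies. By Lemma 2, $G_i(t)=t$ on $[0,1],$ there are no ties, and $B$ is the monotone solution of (\ref{star}).

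(i) All bidders have the same distribution of actions, and there are no tie bids. So no bid has positive probability, and $B$ is strict. Each bidder thus faces the distribution of actions generated by $\beta_k.$ By Proposition 1(i), its own strategy is $\beta_k.$

(ii) We have shown that a monotone solution exists. The argument applies to every subsequence and the solution is unique, so the whole sequence of bid distributions converges. \qed

\hd{Remark 1} The equilibrium of Kagel and Levin (1993) for uniform values and that of Nawar and Sen (2018) for the triangle distribution are therefore unique among all profiles admitted in (B) or (C).

\hd{Theorem 2} {\it Let $n\geq k\geq 3$ and $0<r<\omega.$}
\begin{enumerate}[(i)]
\item {\it If $k\geq 4,$ the auction has no equilibrium. If also $n>k,$ it has no $\eps$-equilibrium for sufficiently small $\eps>0.$}
\item {\it If $k=3,$ the auction has an equilibrium if and only if $f>0$ on $(r,\omega)$ and $x+F(x)/[(n-2)f(x)]$ is strictly increasing there. The equilibrium is then unique: values below $r$ abstain and values above $r$ bid this amount.}
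\end{enumerate}

\noi{\bf Proof} (i) Suppose $B$ is a monotone solution. Since $B=r$ on $(0,F(r)],$ for $u>F(r)$ we have
$$\frac{u-F(r)}{\max f}\leq Q(u)-r\leq B(u)\Pr\left(Z>\frac{F(r)}{u}\right)\leq B(u){n-2\choose k-2}\left(\frac{u-F(r)}{F(r)}\right)^{k-2}.$$
For $k\geq 4$ this fails as $u\downarrow F(r).$ Now apply Theorem 1.

(ii) Necessity and uniqueness follow from Theorem 1 and Proposition 1(iii). Conversely, under the stated condition $u^{n-2}Q(u)$ is continuous, nondecreasing, and continuously differentiable on $(0,1)$ except at $F(r).$ So it is the integral of its derivative, and (\ref{ms}) defines a strict monotone solution. \qed

\hd{Theorem 3} {\it Fix $n\geq 3$ and $r\in[0,\omega).$ Among the positive continuous densities on $[0,\omega],$ with the supremum norm, there is an open and dense set on which the following hold for every $k=3,\ldots,n.$}
\begin{enumerate}[(i)]
\item {\it There is no admitted equilibrium in any of the settings} (A), (B) {\it and} (C).
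\item {\it In setting} (A) {\it with $n>k,$ and in setting} (B), {\it there is no admitted $\eps$-equilibrium for sufficiently small $\eps>0.$}
\end{enumerate}
{\it For $\omega=1,$ this set contains the density proportional to $1+x^{4n}.$}

\hd{Proof} Positive continuous densities satisfy (\ref{tail}). Take the set of those for which $x+F(x)/[(n-2)f(x)]$ fails to be nondecreasing on $(r,\omega).$ By Proposition 1(iii) and Theorem 1, both conclusions hold on this set. It is open, since the failure is a strict inequality between the values at two points.

A smooth density belongs to the set if $Ff'/f^2>n-1$ at some point of $(r,\omega).$ Any smooth positive density acquires this property when we add a suitable small function with integral zero and a large slope at one point. So the set is dense. For the density proportional to $1+x^{4n},$ we have $Ff'/f^2>n$ at $x=1,$ and hence also near $1.$ \qed

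\hd{Remark 2} Some cases are not settled here. For $r=0,$ we say nothing about distributions that violate (\ref{tail}), about equilibria with underbidding, or, when $n<4k+35,$ about equilibria whose tie bids accumulate at zero. The results on approximate equilibria do not cover $n=k$ or setting (C). We do not claim that the bound $4k+35$ is sharp.

\section*{Appendix}

\noi{\bf Proof of Proposition 1} (i) Let the rivals use $\beta_k.$ Any bid ties with probability zero, and wins exactly when all rival quantiles are below some $t\in[F(r),1].$ Given that the highest rival quantile is $s,$ the expected price is $E[B(sZ)]=Q(s).$ So value $x$ obtains
$$\int_0^t[x-Q(s)](n-1)s^{n-2}\mbox{d}s.$$
For $x<r$ this is negative, and abstention is the only best reply. For $r<x<\omega$ the maximum is positive and is attained only at $t=F(x).$ The bids that give this $t$ form the interval $[B(F(x)),B(F(x)+)],$ which is a single point for all but countably many $x.$

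(ii) Let values $x<r$ abstain and values $x>r$ bid $B(F(x))+\eps F(x),$ which is strictly increasing. The payoff from each $t$ falls short of the integral above by an amount in $[0,\eps].$ So this is an $\eps$-equilibrium. There is no underbidding when $r=0,$ since (\ref{star}) gives $B\geq Q.$

(iii) Let $Z_1$ be the highest of the $n-2$ uniform variables that define $Z.$ Then $Z/Z_1$ is independent of $Z_1.$ The function $B_1(u):=E[B(uZ/Z_1)]$ is nondecreasing, and (\ref{star}) becomes
$$u^{n-2}Q(u)=(n-2)\int_0^uB_1(t)t^{n-3}\mbox{d}t.$$
So $Q$ is locally Lipschitz on $(F(r),1),$ which forces $f>0$ on $(r,\omega).$ Differentiation shows that the continuous function $x+F(x)/[(n-2)f(x)]$ equals $B_1(F(x))$ almost everywhere there. By monotonicity of $B_1,$ they are equal everywhere. For $k=3$ we have $B_1=B.$ \qed

\hd{Proof of Proposition 2} {\it Step 1: ranks.} Fix an $\eps$-equilibrium. Order the actions with abstention below all bids, and let $\Psi$ be the average of the $n$ distributions of actions. To an action $b$ attach the interval $I_b:=[\Psi\{b'<b\},\Psi\{b'\leq b\}],$ and write $[0,t_0]$ for the interval of abstention. A bidder who takes action $b$ independently draws a rank $T_i$ uniformly from $I_b.$ The distribution functions $G_i$ of these ranks sum to $nt,$ so they are $n$-Lipschitz. They are affine on each $I_b.$ The bid is almost surely $B(T_i),$ where $B$ is the left continuous quantile function of $\Psi$ with abstention counted as $r.$ Awarding the object by rank reproduces uniform tie breaking, so a bid $b$ yields the average of $\pi_i(x,\cdot)$ over $I_b.$

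For now, call a rank free if it is not interior to $I_b$ for any bid $b,$ and allow ties with one member. Let $\Pi_i(x)$ be the supremum of the payoffs available to value $x.$ Then $\Pi_i(x)\geq\pi_i(x,t)$ for every free $t.$ Indeed, a free $t>t_0$ is a limit of intervals $I_b,$ and $\pi_i(x,\cdot)$ is continuous, possibly with value $-\infty$ at $1.$ For $t\leq t_0,$ the payoff $(x-r)q_i(t)$ is no better than that of abstaining or that of bidding $r.$

Now reassign values so that rank $T_i$ goes with value $F^{-1}(G_i(T_i)).$ This leaves the distribution of values and the expected payment unchanged. The probability of winning is nondecreasing in the action, so by the rearrangement inequality the expected payoff does not fall. Let $R_i(u)\geq 0$ be the amount by which the action at rank $t_i(u)$ falls short of $\Pi_i$ for the value $F^{-1}(u).$ Then $\int_0^1R_i(u)\mbox{d}u\leq\eps.$

\vspace{0.1cm}{\it Step 2: the limit.} Apply Step 1 to each $\sigma^\nu.$ Pass to a subsequence along which $G_i^\nu\rightarrow G_i$ uniformly, $B^\nu\rightarrow B$ in $[r,\infty]$ at continuity points, $t_0^\nu\rightarrow t_0,$ $R_i^\nu\rightarrow 0$ almost everywhere, and the sets of free ranks converge in the Hausdorff metric. Take $B$ left continuous. Each tie of the limit is a limit of ties, so on it $B$ is constant and the $G_i$ are affine. Realize $T_j^\nu$ as $t_j^\nu(U_j)$ for fixed independent uniform $U_j.$ Then $T_j^\nu\rightarrow T_j$ and $B^\nu(T_j^\nu)\rightarrow B(T_j)$ almost surely.

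For almost every $u,$ the ranks $t_i^\nu(u)$ converge to $t_i(u),$ and this is neither $t_0$ nor an endpoint of a tie. The positions $P^\nu$ of $u$ then converge to its position $P.$ Let $x=F^{-1}(u),$ suppose $t_i(u)>t_0,$ and let $t$ be free. For free ranks $t^\nu\rightarrow t,$
$$x[q_i^\nu(P^\nu)-q_i^\nu(t^\nu)]\geq p_i^\nu(P^\nu)-p_i^\nu(t^\nu)-R_i^\nu(u).$$
If $t\leq\inf P,$ choose $t^\nu\leq\inf P^\nu.$ The difference of payments is then the expectation of a nonnegative variable, and Fatou's lemma gives $\pi_i(x,P)\geq\pi_i(x,t).$ In particular, $t=0$ shows that $p_i(P)$ is finite.

Now let $t>\inf P$ and $B(t)<\infty.$ If $t$ ends a tie, choose $t^\nu$ to end the approximating ties. Then $B^\nu(t^\nu)$ is eventually bounded, and bounded convergence gives the same inequality. Otherwise $t$ is a limit from the left of free ranks $t'\geq\sup P.$ Bounded convergence applies at each $t',$ and we let $t'\uparrow t.$

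Property (E2) is immediate for a single equilibrium, since then $B$ is finite on $(0,1).$ Let $n>k.$ If $B(t)=\infty$ and $n-1\geq k$ bidders have $G_j(t)<1,$ then by Fatou's lemma expected revenue tends to infinity. But it is at most $\omega+n\eps_\nu.$ So (E2) holds.

\vspace{0.1cm}{\it Step 3: the lowest ranks.} Let $t_1$ be the largest rank at which some $G_j$ vanishes, and fix such a $j.$ Almost all types of $j$ have positions $P$ with $\inf P\geq t_1$ and $q_j(P)>0.$

Let $r>0.$ If $t_1\geq t_0,$ the values of $j$ below $r$ have negative payoff, contrary to Step 2. So $G_i(t_0)>0$ for all $i.$ Every position beyond $t_0$ then wins with positive probability, so almost no value below $r$ is there. A value $x>r$ can secure $(x-r)q_i^\nu(t_0^\nu),$ which has a positive limit, so almost no such value has a rank below $t_0.$ Hence $G_i(t_0)=F(r)$ for all $i,$ and $t_0=F(r).$ Redefine $G_i(t):=t$ on $[0,t_0].$ This changes no payoff at ranks $t\geq t_0,$ and for $x\geq r$ no lower rank is better than $t_0.$ A type $u<F(r)$ has $Q(u)=r,$ so its payoff is zero at its position and at most zero elsewhere. This proves (E1) and (E3).

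Let $r=0.$ Then $t_0=0,$ and (E1) was shown in Step 2. Without underbidding, $G_i^\nu(t)\leq F(B^\nu(t)).$ So in the limit $B\geq v_i$ for all $i,$ and $B(t)\geq Q(t)>0$ for $t>0.$ If $t_1>0,$ choose $0<\delta<t_1$ with $G_\ell(\delta)\leq G_\ell(t_1)/2$ for all $\ell.$ Then $p_j(t)\geq 2^{-n}B(\delta)q_j(t)$ for $t\geq t_1,$ and small values of $j$ have negative payoff. So $t_1=0,$ which proves (E3).

\vspace{0.1cm}{\it Step 4: ties with one member.} On such an interval the member's payoff is constant. The payoff of any other bidder is affine, by (\ref{marg}), because the relevant $m_{ij}$ is constant. So we can declare all its ranks free without affecting (E1). For a constant sequence, the remaining ties are the interiors of the intervals $I_b$ of the tie bids. \qed

\vspace{0.2cm} For the proof of Lemma 1, define the {\it slope} of bidder $i$ between two positions as the increment of $p_i$ divided by that of $q_i,$ when the latter is positive. By (\ref{marg}), it is a weighted average of the prices $m_{ij}(s),$ with $s$ running from the start of the lower position to the end of the higher one. A value prefers the higher position exactly when it exceeds the slope.

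\hd{Lemma A1 (Slopes at a tie)} {\it Let $(c,d)$ be a tie with $c>0.$ For any bidder $i,$ let $\rho^-$ be the slope from $c$ to the tie and $\rho^+$ the slope from the tie to $d.$ Then $\rho^-,\rho^+\geq\lo_i(c^*).$ If $B(d)<\infty,$ then also $\rho^+-\lo_i(c)\leq(n-1)[\rho^--\lo_i(c)].$}

\hd{Proof} On the tie write $G_\ell=G_\ell(c)(1+\theta\alpha_\ell),$ where $\theta=(t-c)/(d-c).$ For a set $J$ of bidders other than $i,j,$ put $\alpha_J:=\prod_{\ell\in J}\alpha_\ell.$ Let $\mu_{jJ}$ be the expected $(k-2)$th highest bid of the bidders other than $i,j,$ when those in $J$ bid $B(d)$ and the rest are conditioned on ranks at most $c.$ It is nondecreasing in $J,$ and $m_{ij}(t)$ is the average of the $\mu_{jJ}$ with weights $\alpha_J\theta^{|J|}.$ Integrating (\ref{marg}) against $1-\theta$ and against $\theta$ shows that $\rho^\pm$ is the average of the $\mu_{jJ}$ with weights $\alpha_j\alpha_Jw^\pm_{|J|},$ where
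$$w_g^-:=\frac{1}{(g+1)(g+2)},\qquad w_g^+:=\frac{1}{g+2}.$$
The inequality of Harris (1960) states that two nonnegative, nondecreasing functions of independent Bernoulli variables satisfy $E[XY]\geq E[X]E[Y].$ Both sequences $3^gw_g^\pm$ are nondecreasing. Apply the inequality to $3^{|J|}w^\pm_{|J|}$ and $\mu_{jJ},$ under the product measure proportional to $\alpha_J3^{-|J|}.$ For each $j,$ it shows that the average over $J$ is at least $m_{ij}(c^*).$ This proves the first statement. The second holds because $\mu_{jJ}\geq\lo_i(c)$ and $1\leq w^+_{|J|}/w^-_{|J|}\leq n-1.$ \qed

\hd{Proof of Lemma 1} We begin with an observation. Let $t\in(0,1]$ be free, with $B(t)<\infty,$ and suppose $i$ is not alone on any interval ending at $t.$ Almost every type $u<G_i(t)$ has a position $P$ below $t$ with $q_i(P)<q_i(t).$ By (E1), $Q(u)$ is at most the slope from $P$ to $t,$ which is at most $\hi_i(t).$ Letting $u\uparrow G_i(t)$ gives $v_i(t)\leq\hi_i(t).$

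(i) By (E2) and the observation, we may assume that $i$ is alone on a maximal interval $[a,c]$ with $a<t\leq c.$ By (E2), $B$ is finite slightly beyond $c.$ If no tie begins at $c,$ there are free ranks $s\downarrow c$ with $q_i(s)>q_i(c).$ Comparing the positions of types $u<G_i(t)$ with $s$ gives $v_i(t)\leq\hi_i(s).$ By (\ref{lip}), the right side tends to $\hi_i(c)=\hi_i(t).$

(ii) If $i$ is not alone on any interval beginning at $t,$ almost every type $u>G_i(t)$ has a position $P$ above $t$ with $q_i(P)>q_i(t).$ Then (E1) gives $Q(u)\geq\lo_i(t),$ and we let $u\downarrow G_i(t).$ Otherwise $i$ is alone on a maximal interval $[d,t']$ with $d\leq t<t',$ and $d>0$ by (E3). If no tie ends at $d,$ there are free ranks $s\uparrow d$ with $q_i(s)<q_i(d).$ The same comparison gives $v_i(t)\geq\lo_i(s),$ and the right side tends to $\lo_i(d)=\lo_i(t).$

(iii) If $r>0,$ then $c>0$ by (E3). If $r=0$ and $c=0,$ the lowest types of a member win with positive probability at the price $B(d)>0,$ contrary to (E1). Next, for almost every $u>G_i(c),$ the slope from $c$ to $P_i(u)$ is a weighted average of $\rho^-,$ $\rho^+$ and prices $m_{ij}(s)$ with $s\geq d.$ By Lemma A1 it is at least $\lo_i(c^*),$ and by (E1) it is at most $Q(u).$

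(iv) No bidder is alone on an interval ending at $d,$ and at most one is alone on an interval ending at $c.$ So the first two statements follow from the observation. For a member, almost all types between $G_i(c)$ and $G_i(d)$ weakly prefer the tie to both $c$ and $d.$ Hence $\rho^-\leq v_i(c)$ and $v_i(d)\leq\rho^+,$ and Lemma A1 gives (\ref{pool}). \qed

\hd{Proof of Lemma 3} All ranks used below tend to $0$ with $t.$ This is because every $G_j$ is positive on $(0,1],$ $q_i$ is constant where $i$ is alone, and no tie begins at $0.$ The symbol $\kappa$ denotes a positive constant, independent of $t,$ which we decrease finitely many times.

Let $A_j:=p_j/q_j$ be the expected price given that $j$ wins. It is nondecreasing. Since types just above $G_j(t)$ have nonnegative payoff, $v_j(t)\geq A_j(t)$ at small free ranks. On a tie $P=(c,d),$ the function $p_j$ is a polynomial in $t-c$ of degree at most $n-1$ with nonnegative coefficients. So $p_j(P)\geq p_j(d)/n,$ and nonnegative payoffs give $v_j(c)\geq A_j(d)/n$ for members. For nonmembers, $v_j(c)=v_j(d)\geq A_j(d).$ Thus, for all $j$ and at small ranks,
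\be\label{ir}v_j(c)\geq A_j(d)/n\mbox{ for ties }(c,d),\qquad v_j(t)\geq A_j(t)/n\mbox{ for all }t.\ee

Let $\tau$ be the first rank at which $G_j(\tau)\geq 2G_j(t)$ for all $j,$ and let $\ell$ attain equality. Given that all rivals of $\ell$ have ranks at most $\tau,$ all of them have ranks above $t$ with probability at least $2^{-n}.$ So $A_\ell(\tau)\geq 2^{-n}B(t+).$ By (\ref{ir}) and (\ref{pow}),
\be\label{top}\max_jv_j(t)\geq\kappa B(t+)\mbox{ for all small }t.\ee

Now let $i$ maximize $v_i(t).$ If $t$ is free and $v_i(t)\leq\hi_i(t),$ put $c=d=t.$ Otherwise Lemma 1(i) gives a tie $(c,d)$ that contains $t,$ or such that $t\leq c$ and only $G_i$ changes on $[t,c].$ In every case $v_j(c)\leq v_j(t)$ for $j\neq i,$ and $\max_jv_j(c)\leq v_i(d).$ By (\ref{top}) at $c$ and Lemma 1(iv),
\be\label{good}\kappa B(d)\leq v_i(d)\leq\hi_i(d).\ee

Call $j$ {\it high} if $\Pr(B(T_j)\geq\kappa B(d)\,|\,T_j\leq d)\geq\kappa.$ A bidder with $v_j(d)\geq\kappa B(d)$ is high, for a smaller $\kappa.$ Indeed, with conditional probability $1/2$ its bid is at least $Q(G_j(d)/2),$ by (E3), and (\ref{pow}) applies. So $i$ is high. Bids at ranks up to $d$ are at most $B(d).$ Hence, by (\ref{good}), the order statistic that defines $\hi_i(d)$ is at least $\kappa B(d)/2$ with probability at least $\kappa/2.$ A union bound over sets of $k-2$ bidders shows that $k-2$ bidders other than $i$ are high.

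We now have $k-1$ high bidders. Every other bidder $j$ has all of them as rivals, so $A_j(d)\geq\kappa B(d),$ and by (\ref{ir}) it is high too. Since $n\geq k,$ every bidder now has $k-1$ high rivals, and $A_j(d)\geq\kappa B(d)$ for all $j.$ Therefore, for $j\neq i,$
$$v_i(t)\geq v_j(t)\geq v_j(c)\geq A_j(d)/n\geq\kappa B(t).$$
The upper bound is in (E3). Since $v_i(t)\rightarrow 0,$ we get $B(0+)=0.$ By (\ref{pow}), $S$ is bounded near $0,$ and it is continuous on $(0,1].$ \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin 1.5em\itemindent -1.5em\itemsep 0pt}
\item Blume, A., Heidhues, P. (2004). All equilibria of the Vickrey auction. {\it Journal of Economic Theory} 114, 170--177.
\item Chawla, S., Hartline, J.D. (2013). Auctions with unique equilibria. {\it Proceedings of the 14th ACM Conference on Electronic Commerce}, 181--196.
\item Crandall, M.G., Ishii, H., Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. {\it Bulletin of the American Mathematical Society} 27, 1--67.
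\item Curie, P. (1894). Sur la sym\'etrie dans les ph\'enom\`enes physiques. {\it Journal de Physique Th\'eorique et Appliqu\'ee} 3, 393--415.
\item Goel, S., Zeidel, J. (2025). An efficiency ordering of $k$-price auctions under complete information. arXiv:2507.05738.
\item Harris, T.E. (1960). A lower bound for the critical probability in a certain percolation process. {\it Proceedings of the Cambridge Philosophical Society} 56, 13--20.
\item Jackson, M.O., Swinkels, J.M. (2005). Existence of equilibrium in single and double private value auctions. {\it Econometrica} 73, 93--139.
\item Kagel, J.H., Levin, D. (1993). Independent private value auctions: bidder behaviour in first-, second- and third-price auctions with varying numbers of bidders. {\it Economic Journal} 103, 868--879.
\item Maskin, E., Riley, J. (2003). Uniqueness of equilibrium in sealed high-bid auctions. {\it Games and Economic Behavior} 45, 395--409.
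\item Mathews, T., Schwartz, J.A. (2017). A note on $k$-price auctions with complete information when mixed strategies are allowed. {\it Economics Letters} 153, 6--8.
\item Mihelich, M., Shu, Y. (2020). Analytical solution of $k$th price auction. {\it International Journal of Game Theory} 49, 875--884.
\item Monderer, D., Tennenholtz, M. (2000). $k$-price auctions. {\it Games and Economic Behavior} 31, 220--244.
\item Nawar, A.-H., Sen, D. (2018). $k$th price auctions and Catalan numbers. {\it Economics Letters} 172, 69--73.
\item Tauman, Y. (2002). A note on $k$-price auctions with complete information. {\it Games and Economic Behavior} 41, 161--164.
\end{list}}

\end{document}
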